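# From Auditing an Ideal to Reaching It: Corrective Transformations with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

A corrective transformation maps probabilities of success in the real world to probabilities in a better one. Dwork, Reingold and Rothblum characterized the transformations whose results can be predicted from real outcomes. Often, however, we are given only an *ideal* that the better world should satisfy, and the transformation has to be found.

We show that an ideal can be reached from few samples, changing nearly the fewest possible outcomes, if and only if it can be audited from few samples. The two sample sizes are polynomially related, independently of the feature space. This holds when an outcome belongs to an individual, to an individual paired with an environment, or to any fixed number of interacting parties. For individuals in a known population, the worst-case overhead is exactly quadratic.

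As a consequence, every tester for a property of dense graphs or hypergraphs yields a distance estimator with polynomial loss. This answers the quantitative question left open by the Fischer–Newman theorem. The best previous general bound that we know of, for graphs, is doubly exponential.

**Keywords and phrases** Algorithmic Fairness, Corrective Transformations, Auditing, Multicalibration, Property Testing

## 1 Introduction

A risk predictor trained on an unfair world describes that world, unfairness included. Dwork, Reingold and Rothblum [10] proposed predicting in a better world instead. They apply a *corrective transformation* $\tau$ to the unobservable real probabilities $p^*$, and ask for a predictor that is multicalibrated with respect to $\tau(p^*)$. They prove that this is possible exactly when $\tau$ is robust to random instantiations.

Their theorem begins once $\tau$ has been chosen. But a demand for fairness usually names a property that the world should have, such as equal success rates for equally qualified groups. It does not say whose outcomes should change. For statistical parity, a suitable transformation is constructed by hand in [10]. We study the general question: *for which ideals can we learn, from real outcomes, a transformation that reaches the ideal while changing as little as possible?*

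**Individuals and environments.** The motivation in [10] is that success comes from an interaction between a person and an environment, although their model assigns one probability to each person. We put the interaction into the model. An outcome belongs to a set of $r$ *parties*. The case $r=1$ is the setting of [10]. With $r=2$ the parties might be a worker and an employer, and an ideal can constrain how different employers treat the same worker.

**Audits and corrections.** An *auditor* samples $m$ parties and sees their features and the outcomes of their interactions. It must accept ideal worlds and reject worlds that are far from ideal. It need not explain a rejection, and the ideal need not be convex or have any other structure.

A *correction* specifies, for each interaction and each real outcome, a probability of changing that outcome. Its *cost* is the expected fraction of outcomes changed. A *corrector* samples a panel of parties and then decides each new interaction separately, by looking at how its participants fare with the panel.

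**A complete characterization.**

▶ **Theorem 1** (Main Theorem, informal). *For every fixed $r$, an ideal that can be audited from $m$ parties can be approximately reached, at nearly minimum cost, from $\mathrm{poly}(m)$ parties. One can then learn a multicalibrated predictor for the corrected world. Conversely, any such corrector yields an auditor.*

The exponent is $r2^r+r+2$. For $r=1$ and a known population, we reduce it to $2$ and show that this is optimal (Theorem 10).

**Testing versus estimation.** A deterministic world with $r=2$ is a graph, and an auditor is a property tester. Fischer and Newman [13] proved that the distance to any testable graph property can be estimated, with a tower-type loss in query complexity. Whether a polynomial loss suffices was studied in [12, 14, 19]; see also [15, Section 5]. Gishboliner, Kushnir and Shapira [14] obtained an exponential loss for hereditary properties and a doubly exponential loss in general. For hypergraphs, the qualitative statement was proved using hypergraph regularity [21]. We obtain a polynomial loss for all properties and every fixed uniformity, together with local access to a nearly optimal repair (Theorem 9).

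**The idea of the proof.** A small sample can be repaired by exhaustive search. The difficulty is that repairs of different samples disagree, so they do not define a world. Our corrector makes *commitments*: first globally, then for each party, then for each pair, and so on. A commitment fixes how a repair labels certain interactions with the panel. Each commitment is drawn from an optimal repair of a random sample, conditioned on the commitments below it.

An entropy argument shows that, on $m$ random parties, these separate decisions look like part of a single optimal repair. The commitments may take exponentially many values, but we never estimate their frequencies. We pay only for their length, which is polynomial.

**Limitations.** Our bounds concern samples. The general corrector makes $2^{\mathrm{poly}(m)}$ evaluations of the auditor's acceptance probability, and we do not claim that its exponent is optimal. Like the auditor, it needs to observe all interactions among the parties it examines. The corrected world is close to the ideal, within the auditor's own tolerance, and need not lie in it.

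**On related work.** Auditing drives learning for particular fairness notions [18, 22], where the auditor returns a violated constraint. Sampling correctors [9] repair distributions with specific structure. Austin and Tao [4] study exact local repair of hypergraphs that almost satisfy a hereditary property. Extending a solution from a sample to all vertices goes back to [16].

For $r=1$, the structure of properties testable from samples is described in [6, 11], using doubly exponentially many parts. Subsampling theorems for constraint satisfaction, free games and adaptive adversaries [1, 3, 5, 7] compare the optimum on a sample with the optimum on the population, several of them with polynomial bounds. They attach one variable to each sampled point, and so correspond to $r=1$.

Conditioning on a random number of variables to remove correlations is the *pinning* method of [23, 24]. It is used for de Finetti theorems in [8] and for adversaries in [7]. Describing a set of vertices by its relations to random anchors appears in the theory of exchangeable arrays [2, 4] and in regularization by sampling [20]. Entropy is used to prove regularity in [26]. Our contribution is a nested form of pinning that controls total variation at polynomial cost, and its conversion into a corrector.

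## 2 Preliminaries, Setup and Definitions

**Notation.** Fix $r\ge1$ and a finite feature space $\mathcal X$. A party is an element of $\mathcal X$, whose features may include its role. An *interaction* $\mathbf x$ is a multiset of $r$ parties. A *world* is a pair $(\mathcal D,p)$, where the *population* $\mathcal D$ is a distribution on $\mathcal X$ and $p(\mathbf x)\in[0,1]$ is the probability that $\mathbf x$ succeeds. The real world is $(\mathcal D,p^*)$. We write
$$\|p-q\|=\mathbf E_{\mathbf x\sim\mathcal D^r}|p(\mathbf x)-q(\mathbf x)|,\qquad \mathrm{col}(\mathcal D)=\sum_x\mathcal D[x]^2 .$$

A *$k$-sample* consists of independent $x_1,\dots,x_k\sim\mathcal D$ and, for every $r$-subset $e\subseteq[k]$, an independent outcome $o_e\sim\mathrm{Ber}(p(x_e))$.

The *history* of the real world is a random instantiation of $p^*$ in the sense of [10]: one independent outcome for each interaction, drawn once. Reading the outcomes of $k$ random parties from the history gives a $k$-sample unless two parties coincide. Such a *collision* has probability at most $k^2\mathrm{col}(\mathcal D)$. As in [10], we think of this as negligible.

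Entropies are in nats, and $\Delta$ is total variation distance. We use Pinsker's inequality, $\Delta(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

### 2.1 Multicalibration

Let $\mathcal C$ be a finite collection of sets of interactions. A predictor $\tilde q$ is *$(\mathcal C,\alpha,\gamma)$-multicalibrated* with respect to $q$ if every $S\in\mathcal C$ of mass at least $\gamma$ has a subset $S'$, carrying at least a $1-\alpha$ fraction of its mass, with the following property. On each level set $\{\mathbf x\in S':\tilde q(\mathbf x)=v\}$, the mean of $q$ is within $\alpha$ of $v$.

Such a predictor can be learned with probability $1-\beta$ from $\mathrm{poly}(\log|\mathcal C|,1/\alpha,1/\gamma,\log(1/\beta))$ independent examples $(\mathbf x,y)$ with $y\sim\mathrm{Ber}(q(\mathbf x))$ [18].

## 3 Ideals and Corrections

Fix a family of admissible populations. It may contain just one population, in which case we say that the population is *known*. All guarantees below range over worlds with admissible populations.

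▶ **Definition 2** (Ideal). *An ideal $\mathcal I$ is a set of worlds containing at least one world for each admissible population. We let*
$$\mathrm{dist}(\mathcal D,p)=\inf\{\|p-q\|:(\mathcal D,q)\in\mathcal I\}.$$

▶ **Definition 3** (Auditor). *An $(m,\varepsilon)$-auditor receives an $m$-sample. It accepts every world in $\mathcal I$, and rejects every world with $\mathrm{dist}>\varepsilon$, each with probability at least $2/3$.*

▶ **Definition 4** (Correction). *A correction $\pi=(\pi_0,\pi_1)$ is a pair of functions from interactions to $[0,1]$. It replaces the outcome $o$ of $\mathbf x$ by a label $y\sim\mathrm{Ber}(\pi_o(\mathbf x))$. Its transformation, and its cost in the world $(\mathcal D,p)$, are*
$$\tau_\pi(p)=(1-p)\pi_0+p\pi_1,\qquad \mathrm{cost}(\pi)=\Pr[y\ne o].$$

We always have $\mathrm{cost}(\pi)\ge\|\tau_\pi(p)-p\|$. Conversely, every $q$ equals $\tau_\pi(p)$ for a correction of cost exactly $\|p-q\|$: change only failures where $q>p$, and only successes where $q<p$. Thus $\mathrm{dist}(\mathcal D,p^*)$ is the cost of reaching the ideal with full knowledge of the real world.

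### 3.1 Our Goal: The Least Change That Reaches the Ideal

▶ **Definition 5** (Corrector). *A corrector of size $N$ draws a panel of $N$ independent parties from $\mathcal D$, tosses coins, and defines a correction $\pi$. The value $\pi_o(\mathbf x)$ may depend on $o$, $\mathbf x$, the panel and the coins. It may also depend on the history of those interactions among $\mathbf x$ and the panel that include a panel member.*

*It is an $(\varepsilon,\alpha,\beta)$-corrector for $\mathcal I$ if, in every real world, with probability at least $1-\beta$,*
$$\mathrm{dist}(\mathcal D,\tau_\pi(p^*))\le\varepsilon\qquad\text{and}\qquad \mathrm{cost}(\pi)\le\mathrm{dist}(\mathcal D,p^*)+\alpha. \tag{1}$$

For $r=1$, this is a transformation with outcome-based parameters in the terminology of [10].

**Discussion.** A corrector lets us predict in the better world $q^*=\tau_\pi(p^*)$. Fix $\pi$, draw fresh real examples $(\mathbf x,o)$, and relabel them using $\pi$. The results are independent examples from exactly $q^*$. The algorithm of [18] then gives a predictor that is multicalibrated with respect to $q^*$ and reads only features.

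This guarantee concerns the correction actually learned. The *canonical* predictor of [10] averages over the learner's randomness. If the ideal is convex for each population, then $\mathrm{dist}$ is convex in $p$ and bounded by $1$. The averaged correction then also satisfies (1), with $\varepsilon+\beta$ and $\alpha+\beta$.

## 4 The Characterization

▶ **Theorem 6** (Main theorem). *Let $c_r=r2^r+r+2$, let $\mathcal I$ be any ideal, and let $\varepsilon,\alpha,\beta\in(0,1)$.*

- *If $\mathcal I$ has an $(m,\varepsilon)$-auditor, then it has an $(\varepsilon,\alpha,\beta)$-corrector of size*
$$N=C\,(m+\alpha^{-2})^{c_r},$$
*provided admissible populations satisfy $\mathrm{col}(\mathcal D)\le\beta^2/(100N^2)$. Here $C$ depends only on $r$ and $\beta$, and is polynomial in $1/\beta$.*
- *If $\mathcal I$ has an $(\varepsilon,\alpha,1/10)$-corrector of size $N$, then it has an $(m,\varepsilon+3\alpha)$-auditor with $m=N+O(r/\alpha^2)$, provided admissible populations satisfy $\mathrm{col}(\mathcal D)\le1/(10m^2)$.*

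The main ingredient is a statement about arbitrary tests. A *test* of size $m\ge r$ is a function $T(x,o,y)\in[0,1]$ of an $m$-sample and a binary label $y_e$ for each $r$-subset $e$. Its *value* on a correction is $\mathrm{val}(\pi)=\mathbf E\,T(x,o,y)$, where $(x,o)$ is a fresh $m$-sample from the real world and the labels are drawn independently using $\pi$.

▶ **Proposition 7.** *For every test of size $m$ and every $\delta\in(0,1)$, there is a corrector of size $N=O_r(m^{c_r}\delta^{-2^{r+1}-1})$ whose output $\pi$ satisfies, in every real world,*
$$\mathbf E\,\mathrm{val}(\pi)\ \ge\ \max_{\pi'}\mathrm{val}(\pi')-\delta-(N+m)^2\mathrm{col}(\mathcal D).$$
*If $p^*$ is $\{0,1\}$-valued, the last term can be replaced by $m^2\mathrm{col}(\mathcal D)$.*

We prove the proposition in Sections 4.1 and 4.2, after deriving the theorem from it.

**Proof of Theorem 6.**

**Direction I: Correction implies auditing.** By the triangle inequality, (1) gives
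$$\mathrm{dist}(\mathcal D,p^*)-\varepsilon\le\mathrm{cost}(\pi)\le\mathrm{dist}(\mathcal D,p^*)+\alpha .$$
Use the first $N$ sampled parties as the panel. Use $O(\alpha^{-2})$ further disjoint interactions to estimate $\mathrm{cost}(\pi)$ within $\alpha$, with failure probability $1/10$. Accept if the estimate is at most $2\alpha$. The answer is correct unless the corrector fails, the estimate fails, or there is a collision. These events have total probability at most $3/10$.

**Direction II: Auditing implies correction.** Put $\lambda=\beta/10$. For a budget $c$, let $T_c$ be the probability of passing both of the following checks, which use disjoint parties.

1. Run the auditor on the features and *labels*, taking a majority over enough disjoint groups to reduce its error to $\lambda^2$.
2. Estimate $\Pr[y\ne o]$ from enough disjoint interactions to be within $\alpha/8$ except with probability $\lambda^2$. Pass if the estimate is at most $c+\alpha/4$.

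This test has size $m'=O_r((m+\alpha^{-2})\log(1/\lambda))$. Write $\mathrm{val}_c$ for its value. For a fixed $\pi$, the features and labels form a sample from $(\mathcal D,\tau_\pi(p^*))$. Hence:

- **(a)** If $c>\mathrm{dist}(\mathcal D,p^*)$, then some correction has $\mathrm{val}_c\ge1-2\lambda^2$.
- **(b)** If $\mathrm{val}_c(\pi)>\lambda^2$, then $\mathrm{dist}(\mathcal D,\tau_\pi(p^*))\le\varepsilon$ and $\mathrm{cost}(\pi)\le c+\alpha/2$.

Let $c$ range over the positive multiples of $\alpha/2$, up to the first one exceeding $1$. Apply Proposition 7 to each $T_c$, with $\delta=\lambda^2$ and a common panel, to obtain candidates $\pi^c$. Let $c^*$ be the least budget exceeding $\mathrm{dist}(\mathcal D,p^*)$. The collision term is at most $\lambda^2$, so (a) gives
$$\mathbf E[1-\mathrm{val}_{c^*}(\pi^{c^*})]\le4\lambda^2. \tag{2}$$
By Markov's inequality, $\mathrm{val}_{c^*}(\pi^{c^*})\ge1-\lambda$ except with probability $4\lambda$.

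**Selecting the budget.** Add $O(\lambda^{-2}\log(1/(\alpha\lambda)))$ groups of $m'$ parties to the panel, and use them to estimate every $\mathrm{val}_c(\pi^c)$. Barring a collision, the outcomes inside these groups played no part in defining the candidates. By Hoeffding's inequality, all estimates are within $\lambda$ except with probability $\lambda+\lambda^2$.

Output $\pi^c$ for the least $c$ whose estimate is at least $1-2\lambda$, or any correction if there is none. Except with probability $6\lambda<\beta$,
$$c\le c^*\le\mathrm{dist}(\mathcal D,p^*)+\alpha/2\qquad\text{and}\qquad\mathrm{val}_c(\pi^c)\ge1-3\lambda .$$
Now (b) gives (1). The total number of parties is within the stated bound. ◀

### 4.1 Generating a Symmetric Labeling Locally

Fix $m\ge r$ and $\delta\in(0,1)$. For $k=r,r-1,\dots,0$, define
$$\ell_k=\prod_{j=k+1}^{r}(t_j+\dots+t_r),\qquad t_k=\left\lceil (r+1)\,m^{k+1}\ell_k/\delta^2\right\rceil,$$
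where $\ell_r=1$. Let $n=m+t_0+\dots+t_r$. Since $t_k+\dots+t_r\le2t_k$, we have $\ell_{k-1}=O_r(m^{k+1}\ell_k^2/\delta^2)$. The identity $\sum_{k=1}^r(k+1)2^{k-1}=r2^r$ then gives
$$n=O_r\big(m^{r2^r+1}\,\delta^{-2^{r+1}}\big). \tag{3}$$

Consider a random pair $(u,y)$. Here $u_1,\dots,u_n$ take values in a finite set, and $y$ assigns a bit to every $r$-subset of $[n]$. Assume that the pair is *exchangeable*: its law is invariant under permutations of the positions $[n]$. Each label may depend on all of $u$.

**Anchors.** Given sizes $s=(s_0,\dots,s_r)$ with $s_k<t_k$, fix disjoint sets $S_0,\dots,S_r\subseteq[n]\setminus[m]$ with $|S_k|=s_k$. Their elements are the *anchor positions*. Put $A_k=S_k\cup\dots\cup S_r$, so that $A_0\supseteq\dots\supseteq A_r$.

For a set $B$ of $k\le r$ positions outside $A_0$, define the string
$$Y_B=\big(y_{B\cup\{a_{k+1},\dots,a_r\}}\ :\ a_j\in A_j\text{ for each }j,\text{ all distinct}\big).$$
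It has at most $\ell_k$ bits, and its definition does not involve $S_0,\dots,S_k$. When $|B|=r$, it is the single label $y_B$. Write $Y_{\subsetneq B}$ for the collection of all $Y_{B'}$ with $B'\subsetneq B$.

Let $P_s$ be the joint law of $u_{[m]\cup A_0}$ and all $Y_B$ with $B\subseteq[m]$, $|B|\le r$. Define its *local version* $Q_s$ as follows. Draw $u_{[m]\cup A_0}$ from its true law. Then, in order of increasing $|B|$ and with fresh randomness, draw $Y_B$ from
$$K_B=\text{the true conditional law of }Y_B\text{ given }u_{B\cup A_0}\text{ and }Y_{\subsetneq B}.$$
Here and below, conditioning on an event of probability zero returns the all-zero string.

▶ **Lemma 8** (Nested pinning). *If the $s_k$ are independent and uniform in $\{0,\dots,t_k-1\}$, then $\mathbf E_s\,\Delta(P_s,Q_s)\le0.6\,\delta$.*

**Proof.** For $|B|=k$, let
$$h_k(s)=H(Y_B\mid u_{B\cup A_0},Y_{\subsetneq B}).$$
By exchangeability, this depends only on $k$ and the sizes $s$. It is defined for any disjoint $B,S_0,\dots,S_r$ that fit in $[n]$.

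List the subsets of $[m]$ of size at most $r$ in nondecreasing order of size. The chain rule gives
$$\mathrm{KL}(P_s\|Q_s)=\sum_B\Big[h_{|B|}(s)-H\big(Y_B\mid u_{[m]\cup A_0},(Y_{B'})_{B'\text{ before }B}\big)\Big]. \tag{4}$$

Fix $B$ of size $k$, and *move the other $m-k$ positions of $[m]$ into $S_k$*. The new sizes are $s+(m-k)\mathbf e_k$, where $\mathbf e_k$ is the $k$-th unit vector. The move leaves $Y_B$ unchanged. The new set $B\cup A_0$ equals the old set $[m]\cup A_0$.

We claim that the new $Y_{\subsetneq B}$ contains every bit of every old $Y_{B'}$ with $B'$ before $B$. Let $k'=|B'|\le k$, $B''=B'\cap B$ and $k''=|B''|$. Since $B'\ne B$ and $k'\le k$, we have $B''\subsetneq B$. A bit of the old $Y_{B'}$ labels a set $B'\cup\{a_{k'+1},\dots,a_r\}$. After the move, the $k'-k''$ elements of $B'\setminus B$ belong to $A_j$ for every $j\le k$. They can therefore serve as $a_{k''+1},\dots,a_{k'}$. So this bit occurs in the new $Y_{B''}$, as claimed.

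Conditioning cannot increase entropy, so the entropy subtracted in (4) is at least $h_k(s+(m-k)\mathbf e_k)$. Hence
$$\mathrm{KL}(P_s\|Q_s)\le\sum_{k=0}^r\binom mk\big[h_k(s)-h_k(s+(m-k)\mathbf e_k)\big].$$

Average the $k$-th bracket over $s_k$, holding the other sizes fixed. The sum telescopes, and $0\le h_k\le\ell_k\ln2$ whatever the value of $s_k$. The average is therefore at most $m\ell_k\ln2/t_k$. Thus
$$\mathbf E_s\,\mathrm{KL}(P_s\|Q_s)\le\sum_{k=0}^r\frac{m^{k+1}\ell_k\ln2}{t_k}\le\delta^2\ln2 .$$
Pinsker's and Jensen's inequalities finish the proof. ◀

### 4.2 The Corrector

Fix a test $T$ of size $m$. Take $n$ as above, and set
$$N=\lceil10(m+1)^r\,mn/\delta\rceil .$$
By (3), this is the size claimed in Proposition 7.

**Repairing a sample.** A *table* on an index set $U$ assigns a feature vector to each index and an outcome to each $r$-subset. A sequence $u\in U^n$ induces a table on $[n]$, where an $r$-subset whose indices repeat gets outcome $0$.

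The *score* of a labeling $y$ of the $r$-subsets of $[n]$ is the average of $T$ over all ordered choices of $m$ distinct positions. Let $\mathrm{Opt}(u)$ be a uniformly random labeling of maximum score. Permuting $u$ permutes the law of $\mathrm{Opt}(u)$ in the same way.

---

**Algorithm 1** Correction by Commitments.

*Input:* a panel of $N$ parties, indexed by $J$, and access to the history.

1. Draw the sizes $s$ as in Lemma 8. For each anchor position $a\in A_0$, draw $u_a$ uniformly and independently from $J$. These choices stay fixed.
2. For a set $B$ of at most $r$ distinct parties, regarded as new indices outside $J$, define the *rehearsal* of $B$:
   - Put the members of $B$ in positions $1,\dots,|B|$, and keep the anchors.
   - Fill every other position with an independent uniform element of $J\cup B$.
   - Draw $y\leftarrow\mathrm{Opt}(u)$, reading outcomes from the history.
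3. For each $B$ with $|B|<r$, starting with $B=\emptyset$, draw its *commitment*. This is a sample of $Y_B$ from the rehearsal of $B$, conditioned on $Y_{B'}$ being the commitment of $B'$ for every $B'\subsetneq B$. Each $B$ has its own independent coins.
4. For an interaction $\mathbf x$ of distinct parties, rehearse $\mathbf x$ with its own outcome set to $o$. Let $\pi_o(\mathbf x)$ be the probability that $\mathbf x$ gets label $1$, conditioned on the commitments of its proper subsets. If $\mathbf x$ repeats a party, let $\pi_o(\mathbf x)=o$.

---

By the symmetry of $\mathrm{Opt}$, the order in which $B$ is listed does not matter. To evaluate $\pi_o(\mathbf x)$ we need only the commitments of subsets of $\mathbf x$, so the algorithm meets Definition 5. Exhaustive enumeration computes each value with $2^{\mathrm{poly}(m/\delta)}$ evaluations of $T$.

**Proof of Proposition 7.** Draw an $(N+m)$-sample from the real world, and view it as a table on an index set $U$. Draw $u$ uniformly from $U^n$, and let $y\leftarrow\mathrm{Opt}(u)$. For each fixed table, $(u,y)$ is exchangeable, so it defines laws $P_s$ and $Q_s$. We follow the expectation of $T$ on positions $1,\dots,m$ through four steps. Expectations include the table and $s$.

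**Step 1: The value under $P_s$ is nearly optimal.** By exchangeability, the expectation of $T$ equals the expected score of $\mathrm{Opt}(u)$. Given any correction $\pi'$, use it to label the $r$-subsets of $U$. Pull these labels back along $u$, using label $0$ where indices repeat.

The score of $\mathrm{Opt}(u)$ is at least the score of this labeling. Any $m$ given positions hold distinct indices except with probability $m^2/N$, and in that case they form an $m$-sample labeled by $\pi'$. So the expectation under $P_s$ is at least $\mathrm{val}(\pi')-m^2/N$.

**Step 2: Passing to $Q_s$.** Apply Lemma 8 to each fixed table. The loss is at most $0.6\,\delta$.

**Step 3: Removing the other tested parties from each rehearsal.** The kernel $K_B$ arises by keeping $u_{B\cup A_0}$, filling the other positions uniformly from $U$, running $\mathrm{Opt}$, and conditioning on $Y_{\subsetneq B}$. Let $K'_B$ be the same kernel with the fillers also conditioned to avoid the indices $u_{[m]\setminus B}$. Let $Q'_s$ be the law obtained from $Q_s$ by using $K'_B$ in place of $K_B$.

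Let $\varphi_B$ be the conditional probability, in the experiment defining $K_B$, that some filler equals one of the indices $u_{[m]\setminus B}$. Set $\varphi_B=0$ if the conditioning event of $K_B$ has probability zero, since both kernels then return the default. In all cases $\Delta(K_B,K'_B)\le\varphi_B$.

Under $Q_s$, the strings $Y_{\subsetneq B}$ are generated from $u_{B\cup A_0}$ and fresh randomness alone. The indices $u_{[m]\setminus B}$ are therefore uniform and independent of all the arguments of $K_B$. There are at most $n$ fillers, so $\mathbf E_{Q_s}\varphi_B\le mn/N$. Coupling the two processes one set at a time gives
$$\Delta(Q_s,Q'_s)\le\sum_B\mathbf E_{Q_s}\varphi_B\le(m+1)^r\,mn/N .$$

**Step 4: Identifying the algorithm.** For each $s$, condition $Q'_s$ on the event that $u_1,\dots,u_m$ are distinct and no anchor equals any of them. This changes the law by at most $mn/N$.

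Put $J=U\setminus\{u_1,\dots,u_m\}$. The anchors are now independent and uniform in $J$, and $K'_B$ is exactly the conditioned rehearsal in Algorithm 1. Since the table is exchangeable, the resulting experiment is the following. Draw an $(N+m)$-sample, use $N$ of its parties as the panel, label the interactions among the other $m$ by Algorithm 1, and apply $T$.

Unless two of the $N+m$ parties have the same features, this is the experiment defining $\mathbf E\,\mathrm{val}(\pi)$. If $p^*$ is $\{0,1\}$-valued, historical and fresh outcomes always agree. Then only a collision among the $m$ tested parties matters.

The losses add up to at most
$$0.6\,\delta+\frac{m^2+(m+1)^rmn+mn}{N}\le\delta,$$
plus the stated collision term. ◀

## 5 Testing versus Estimation

The distance $d(G,G')$ between two $r$-uniform hypergraphs on $[\nu]$ is the fraction of $r$-sets on which they differ. Let $\mathcal P$ be a nonempty set of such hypergraphs. An *$m$-vertex $\varepsilon$-tester* inspects the subhypergraph induced on $m$ uniformly random distinct vertices. It accepts members of $\mathcal P$, and rejects every $G$ with $d(G,\mathcal P)>\varepsilon$, each with probability at least $2/3$.

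For an isomorphism-invariant property, any tester with $q$ adaptive queries gives an $rq$-vertex tester: run it on a randomly relabeled copy of the input (cf. [17]). The next theorem does not otherwise require invariance.

▶ **Theorem 9.** *Suppose $\mathcal P$ has an $m$-vertex $\varepsilon$-tester. For every $\alpha\in(0,1)$, there is an algorithm that samples $O_r((m+\alpha^{-2})^{c_r})$ vertices of $G$ and, with probability at least $2/3$, does both of the following.*

- *It estimates $d(G,\mathcal P)$ within $\varepsilon+\alpha$.*
- *It provides query access to a hypergraph $G'$ with $d(G',\mathcal P)\le\varepsilon$ and $d(G,G')\le d(G,\mathcal P)+\alpha$. A query $e$ is answered from the subhypergraph of $G$ induced on $e$ and the sample.*

In particular, the distance to a graph property testable with $q(\varepsilon)$ queries can be estimated within $\varepsilon$ from $O((q(\varepsilon/2)+\varepsilon^{-2})^{12})$ vertices. So every polynomially testable graph property is polynomially estimable.

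**Proof.** Build the tests $T_c$ of Direction II from the tester, with $\lambda=1/100$ and accuracy $\alpha'=\alpha/2$. Their size $m'$ is at least $r/\alpha'^2$. If $\nu\le m'^2/\lambda^2$, read all of $G$ and solve the problem exactly.

Otherwise, let $\mathcal D$ be uniform on $[\nu]$. Let $p^*$ be the indicator of $G$, with value $0$ on interactions that repeat a vertex. A collision among $m'$ vertices has probability at most $\lambda^2$, and $r^2/\nu\le\alpha'/2$.

Identify a hypergraph $G'$ with the correction whose two components both equal its indicator. Its cost lies between $d(G,G')-r^2/\nu$ and $d(G,G')$. Allowing for collisions, facts (a) and (b) become:

- **(a′)** If $c>d(G,\mathcal P)$, then some correction has $\mathrm{val}_c\ge1-3\lambda^2$.
- **(b′)** If a hypergraph $G'$ has $\mathrm{val}_c(G')>2\lambda^2$, then $d(G',\mathcal P)\le\varepsilon$ and $d(G,G')\le c+\alpha'$.

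Construct and select candidates as in Direction II, using the last sentence of Proposition 7. Since $p^*$ is deterministic, the groups used for selection are exact samples. Except with probability $6\lambda$, we obtain a budget $c\le d(G,\mathcal P)+\alpha'/2$ and a correction $\pi$ with $\mathrm{val}_c(\pi)\ge1-3\lambda$.

Let $G'$ contain each $r$-set $e$ independently with probability $\pi_{p^*(e)}(e)$. On distinct vertices, the labels given by $G'$ have the same law as those given by $\pi$. Hence $\mathbf E\,\mathrm{val}_c(G')\ge1-4\lambda$, and $\mathrm{val}_c(G')>1/2$ except with probability $8\lambda$.

In that case (b′) gives both properties of $G'$. It also gives $d(G,\mathcal P)\le c+\alpha'+\varepsilon$, so $c$ is the required estimate. The total failure probability is at most $14\lambda<1/3$. ◀

## 6 Individuals in a Known Population

We return to $r=1$ and let the population be known. As in [10], the learner receives ordinary independent feature–outcome pairs. No assumption on collisions is needed.

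▶ **Theorem 10.** *Let $r=1$, with $\mathcal D$ known.*

- *If $\mathcal I$ has an $(m,\varepsilon)$-auditor, then $O(m^2/\alpha^2+1/\alpha^4)$ samples suffice to learn a correction satisfying (1) with probability $0.9$.*
- *For $\varepsilon=\alpha=0.01$ and arbitrarily large $m$, there is an ideal with an $(m,\varepsilon)$-auditor for which this requires $\Omega(m^2)$ samples.*

**Proof.**

**The upper bound.** We use the ordinary pinning bound. Let $p$ be random, and let $F$ consist of $s$ samples from $(\mathcal D,p)$, with $s$ uniform in $\{0,\dots,t-1\}$. Given $F$, compare the law of $k$ further samples with that of $k$ samples from $(\mathcal D,\mathbf E[p\mid F])$. Their expected distance is at most $k/\sqrt t$.

To see this, let $h(s)$ be the entropy of an outcome given its features and $s$ other samples. The expected KL divergence is at most $k(h(s)-h(s+k-1))$. Its average over $s$ telescopes to at most $k^2\ln2/t$, and Pinsker's inequality applies.

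Take the tests $T_c$ of Direction II with $\lambda=1/100$. Their size is $m'=O(m+\alpha^{-2})$, of which the audit uses $m_0=O(m)$. It suffices to find, for each $c$, a learner with $\mathbf E[1-\mathrm{val}_c]\le4\lambda^2$ whenever $\mathrm{dist}(\mathcal D,p^*)<c$. This is (2). The learners can share their samples, and the budget is selected as before.

The randomized learners using $N$ samples form a compact convex set, on which the expected value in each world is affine and continuous. By the minimax theorem [25], it is enough to handle every finitely supported prior on worlds with $\mathrm{dist}<c$. For each $p$ in the prior, fix an ideal world $(\mathcal D,q)$ with $\|p-q\|<c$.

Let $F$ consist of $s$ samples from $p$, and let $F'$ consist of $s'$ samples from $q$. Here $s<N$ and $s'<t$ are independent and uniform. Define
$$\bar p=\mathbf E[p\mid F],\qquad\hat p=\mathbf E[p\mid F,F'],\qquad\hat q=\mathbf E[q\mid F,F'].$$
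The learner observes $F$ and simulates $F'$ from its conditional law given $F$. It outputs the cheapest correction $\pi$ taking $\bar p$ to $\hat q$. The pair $(F,F')$ has the correct law, and given $F$ the output is independent of the true $p$. There are three sources of error.

1. By pinning, evaluating $T_c$ in the world $\bar p$ instead of $p$ changes its expectation by at most $m'/\sqrt N$.
2. In the world $\bar p$, the audit sees samples from $\hat q$. By pinning applied to $q$, conditionally on $F$, it rejects with probability at most $\lambda^2+m_0/\sqrt t$.
3. In the world $\bar p$, the cost is $\|\bar p-\hat q\|\le\|\bar p-\hat p\|+c$, by Jensen's inequality.

To bound the third, note that $F'$ carries at most $t\ln2$ nats about any number of samples from $p$, because its features are independent of them. By the chain rule, the average over $s$ of $I(o_{s+1};F'\mid F,x_{s+1})$ is at most $t\ln2/N$. Pinsker's inequality gives $\mathbf E\|\bar p-\hat p\|\le\sqrt{t/N}$. The cost check therefore fails with probability at most $\lambda^2+8\sqrt{t/N}/\alpha$.

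Altogether,
$$\mathbf E[1-\mathrm{val}_c(\pi)]\le2\lambda^2+\frac{m'}{\sqrt N}+\frac{m_0}{\sqrt t}+\frac8\alpha\sqrt{\frac tN}.$$
This is at most $4\lambda^2$ for suitable $t=O(m^2)$ and $N=O(m^2/\alpha^2+1/\alpha^4)$.

**The lower bound.** Divide the population into $t$ strata of equal mass, each split equally between groups $a$ and $b$. The ideal is statistical parity within every stratum. If $g_j$ is the difference between the two success rates in stratum $j$, then $\mathrm{dist}=\mathbf E_j|g_j|/2$.

To audit, give a sampled individual the weight $w=o$ in group $a$ and $w=-o$ in group $b$. Average $t\cdot\mathbf 1[\text{same stratum}]\cdot ww'$ over all pairs of samples. The mean is $\mathbf E_jg_j^2/4$, which is $0$ in ideal worlds and at least $\mathrm{dist}^2$ in general. Each summand has second moment at most $t$, and its conditional mean given one sample is at most $1/2$ in absolute value. The variance is therefore $O(1/m+t/m^2)$, so $m=O(\sqrt t)$ suffices.

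Now let $p^*$ be constant on each of the $2t$ cells, with independent uniform values in $\{0,1\}$. Then $\mathbf E\,\mathrm{dist}(\mathcal D,p^*)=1/4$. Condition on a learner's $N$ samples and its coins, and consider a stratum it has not seen. Let $a_o$ and $b_o$ be the averages of $\pi_o$ on the two cells of this stratum, and put $\theta=a_1-a_0+b_1-b_0$.

The expected cost in the stratum is $1/2-\theta/4$. The expected remaining distance there is
$$\frac18\sum_{o,o'}|a_o-b_{o'}|\ \ge\ \frac\theta8 .$$
At least $t-N$ strata are unseen, so
$$\mathbf E\big[\mathrm{cost}(\pi)+2\,\mathrm{dist}(\mathcal D,\tau_\pi(p^*))\big]\ \ge\ \frac12\Big(1-\frac Nt\Big).$$
The bracketed quantity never exceeds $2$. If (1) holds with probability $0.9$, its expectation is at most $1/4+\alpha+2\varepsilon+0.2=0.48$. Hence $N\ge t/25=\Omega(m^2)$. ◀
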